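# A Differentially Private Multi-Distribution Learning Procedure and its Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-distribution learning (MDL) seeks one model with small risk on each of $k$ populations, and lets the learner choose which population to sample next. We determine its sample complexity under differential privacy (DP) up to logarithmic factors. For convex Lipschitz losses in dimension $d$ and excess worst-group risk $\alpha$, it is $k/\alpha^2+(k+\sqrt d)/(\alpha\epsilon)$ under $(\epsilon,\delta)$-DP, and it is attained in polynomial time. This replaces the product $k\sqrt d$ in earlier work by a sum. Under $\epsilon$-DP, $\sqrt d$ becomes $d$. The sum does not carry over to non-convex problems. For a class of $N$ hypotheses under $\epsilon$-DP, the optimal cost of privacy is $(k+\min\{k,1/\alpha\}\log N)/(\alpha\epsilon)$.

## I. Introduction

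Multi-distribution learning (MDL) is a framework for training a model that must serve several populations at once. For example, a diagnostic rule shared by $k$ hospitals may be judged by its risk at the hospital where it performs worst. The learner samples *on demand*: it can collect more records from the hospitals that prove difficult. Without privacy, this freedom makes the number of populations and the complexity of the model add, rather than multiply, in the sample size.

The records in such applications are often sensitive. Privacy appears to conflict with on-demand sampling, because the decision to emphasize a population is itself made from the data. One record can therefore change the weight given to every other record. The optimal sample complexity of private MDL has remained open, even for convex losses.

We resolve this problem for convex losses under pure and approximate DP, and for finite classes under pure DP.

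### A. Background

MDL includes collaborative learning [1], agnostic federated learning [2], and group distributionally robust optimization [3]. Without privacy, its sample complexity is $\tilde\Theta(k/\alpha^2)$ for convex Lipschitz losses [4], [5], and $\tilde\Theta((k+\log N)/\alpha^2)$ for $N$ hypotheses [4]. [6] and [7] extended the latter bound to VC classes. With a single population and convex losses, privacy costs about $\sqrt d/(\alpha\epsilon)$ records under approximate DP and $d/(\alpha\epsilon)$ under pure DP [8], [9].

### B. Related Work

The closest work is by Zhou and Bassily [10], who introduced private convex MDL with sampling oracles. Their two algorithms use
$$\tilde O\Big(\frac{k}{\alpha^2}+\frac{k\sqrt d}{\alpha\epsilon}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{k}{\alpha^2\epsilon^2}+\frac{\sqrt d}{\alpha^2\epsilon}\Big)\tag{1}$$
records. They showed that the first bound is nearly optimal if every population supplies the same number of records. That argument does not cover on-demand sampling. More recently, [11] studied adaptive sampling and clipping for private worst-group training. To our knowledge, Eqn. (1) is the best previous guarantee for general convex losses.

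We use several existing techniques.

- Output perturbation of regularized empirical risk minimization (ERM) is due to [12], and [13] gave its sensitivity bound for weighted ERM.
- Our outer loop is the localization of [9], which [10] applied to minimax problems together with the stability of regularized saddle points.
- For finite classes, we use multiplicative weights over populations [14], [15], sample reuse in the manner of [6], and a count of updates in the manner of [16]. Truncated losses also appear in [7].
- The lower bounds use packing [17] and fingerprinting [18], [19].

### C. Our Contributions

First, we give a private procedure that finds nearly worst-case weights on the populations with a number of records that does not depend on $d$. It fixes the weights from coarse to fine and reallocates samples after each step. Combined with weighted ERM, it improves both bounds in Eqn. (1) to $\tilde O(k/\alpha^2+(k+\sqrt d)/(\alpha\epsilon))$.

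Second, we prove matching lower bounds for all on-demand learners, under both pure and approximate DP.

Third, we determine the sample complexity for finite classes under pure DP. When $k\le1/\alpha$, the cost of privacy is $\tilde\Theta(k\log N/(\alpha\epsilon))$. On-demand sampling then removes the product $k\log N$ from the statistical term but cannot remove it from the privacy term.

All proofs are in the supplementary materials (SM), Sections VI to IX.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Delta_k$ is the probability simplex. We take $k\ge2$, $\epsilon\in(0,1)$, $\delta\in[0,1/2]$, and $\alpha$ below a small absolute constant. $C_0$ is a sufficiently large absolute constant. In our theorems, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide only powers of $\log(k/\alpha)$. Section I also suppresses $\log(1/\delta)$.

### A. Multi-Distribution Learning (MDL)

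Let $P_1,\dots,P_k$ be unknown distributions, called groups, and let $\ell(w;z)\in[0,1]$ be a known loss. Write
$$L_i(w)=\mathbb E_{z\sim P_i}\ell(w;z),\qquad R(w)=\max_iL_i(w),\qquad R^*=\min_{w\in\mathcal W}R(w).$$

**Definition 1 (On-demand learner).** Each group $i$ has a *tape* of independent records from $P_i$. A learner repeatedly chooses a group, based on everything it has seen, and reads the next record on that tape. It has *budget* $K$ if it never reads more than $K$ records in total. It is *$\alpha$-accurate* if its output satisfies $\mathbb ER(w)\le R^*+\alpha$ for all $P_1,\dots,P_k$.

### B. Differential Privacy (DP)

**Definition 2 ($(\epsilon,\delta)$-DP [20]).** Two collections of tapes $Z,Z'$ are *neighbors* if they differ in one record of one tape. A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$P(\mathcal A(Z)\in E)\le e^\epsilon P(\mathcal A(Z')\in E)+\delta$$
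for all neighbors and all events $E$. The case $\delta=0$ is called $\epsilon$-DP, or pure DP.

Our lower bounds require only the output to be private. Our algorithms also protect the sequence of groups that they sample.

**Definition 3 (Sensitivity).** The sensitivity of a statistic is the largest change in its value, in norm, caused by replacing one record.

We use four standard mechanisms for statistics of sensitivity $s$ [12], [20].

1. *Spherical Laplace.* Adding noise in $\mathbb R^d$ with density proportional to $e^{-\epsilon\|x\|/s}$ is $\epsilon$-DP. The noise has second moment $d(d+1)s^2/\epsilon^2$.
2. *Gaussian.* Adding independent Gaussian noise with standard deviation $s\sqrt{2\log(1.25/\delta)}/\epsilon$ to each coordinate is $(\epsilon,\delta)$-DP.
3. *Exponential.* Selecting among $N$ candidates with probability proportional to $\exp(\epsilon\cdot\text{score}/(2s))$ is $\epsilon$-DP. With probability at least $1-\beta$, the selected score is within $2s\log(N/\beta)/\epsilon$ of the largest.
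4. *AboveThreshold.* This $\epsilon$-DP mechanism reports whether each of up to $W$ adaptively chosen statistics exceeds a threshold, and stops at the first "yes". With probability at least $1-\beta$, it errs only on statistics within $8s\log(2W/\beta)/\epsilon$ of the threshold.

## III. Differentially Private Convex MDL

### A. Regularity Conditions

**Assumption 4.**

- A1. $\mathcal W\subset\mathbb R^d$ is convex and compact, with diameter at most 1.
- A2. Each $\ell(\cdot;z)$ is convex and 1-Lipschitz, and takes values in $[0,1]$ on $\mathcal W$.

These are the conditions of [10], normalized. No smoothness is needed. We regard the losses as convex and 1-Lipschitz on all of $\mathbb R^d$, which is always possible by extension.

### B. DP-MDL Algorithm

Given a center $\bar w$ and a constant $\mu>0$, define for $\lambda\in\Delta_k$ and compact $Q\subseteq\Delta_k$
$$\Phi(w,\lambda)=\sum_i\lambda_iL_i(w)+\frac\mu2\|w-\bar w\|^2,\qquad G(\lambda)=\min_{w\in\mathcal W}\Phi(w,\lambda),\qquad V(Q)=\max_{\lambda\in Q}G(\lambda).$$
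Let $w_\lambda$ be the minimizer in $G(\lambda)$. A hat denotes the same quantity with each $L_i$ replaced by its empirical mean on $n_i$ fresh records. Each record of group $i$ then has weight $\lambda_i/n_i$.

The algorithm first releases a $\lambda$ that nearly maximizes $G$, and then solves the weighted ERM problem for that $\lambda$. It finds $\lambda$ by shrinking a *box*
$$Q(a,r)=\{\lambda\in\Delta_k:\ a_i\le\lambda_i\le a_i+r\text{ for all }i\}.$$
The *children* of $Q(a,r)$ are the nonempty boxes $Q(a+rv/4,\ r/2)$ with $v\in\{0,1,2\}^k$. Their union is $Q(a,r)$.

Set $(\kappa,d_\delta)=(1/\epsilon,\ d)$ if $\delta=0$, and $(\kappa,d_\delta)=(\sqrt{2\log(1.25/\delta)}/\epsilon,\ \sqrt d)$ otherwise. The remaining parameters are
$$T=\lceil2\log_2(8/\alpha)\rceil,\qquad\gamma=\frac{\alpha}{28T},\qquad J=\lceil\log_2(k/\gamma)\rceil,\qquad\tau=\frac\gamma{5J},$$
$$n=\Big\lceil C_0\Big(\frac1{\tau^2}+\frac\kappa\tau\Big)\log\frac k\tau\Big\rceil,\qquad M=\Big\lceil\frac1{\gamma^2}+\frac{3\kappa d_\delta}{\gamma}\Big\rceil .$$

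---

**Algorithm 1: The DP-MDL procedure**

Fix any $w_0\in\mathcal W$. For $t=1,\dots,T$, carry out steps 1 to 4. Return $w_T$.

1. Set $\bar w=w_{t-1}$, $\mu=2^t\gamma$, $a=0$ and $r=1$.
2. Repeat $J$ times:
   - (a) Set $m=\min\{k,1/r\}$. Read $n_i=\lceil n(1+ma_i)\rceil$ fresh records from each group $i$.
   - (b) If $\delta=0$, select a child $Q'$ of $Q(a,r)$ by the exponential mechanism, with score $\hat V(Q')$ and sensitivity $1/(nm)$.
   - (c) If $\delta>0$, set $\nu=\tau/(mr^2)$ and let $\hat\lambda$ maximize $\hat G(\lambda)-\frac\nu2\|\lambda-a\|^2$ over $Q(a,r)$. Apply the Gaussian mechanism to $\hat\lambda-a$ with sensitivity $3r/(n\tau)$, obtaining $y$. Select the child with $v_i=0$ if $y_i\le3r/8$, $v_i=2$ if $y_i\ge5r/8$, and $v_i=1$ otherwise. If this box is empty, select any child by a fixed rule.
   - (d) Replace $Q(a,r)$ by the selected child.
3. Choose $\lambda\in Q(a,r)$ by a fixed rule. Read $n_i=\lceil M\lambda_i\rceil$ fresh records from each group and compute $\hat w_\lambda$.
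4. Perturb $\hat w_\lambda$ for sensitivity $2/(\mu M)$, with spherical Laplace noise if $\delta=0$ and Gaussian noise otherwise. Let $w_t$ be the projection of the result onto $\mathcal W$.

---

Two counts explain step 2. A nonempty child has $\sum_iv_i\le4/r$, so
$$\#\{\text{children}\}\le\min\{3^k,(k+1)^{4/r}\}\le(k+1)^{4m}.\tag{2}$$
Since $r\le1/m$ and $\sum_ia_i\le1$,
$$\frac{\lambda_i}{n_i}\le\frac{a_i+r}{n(1+ma_i)}\le\frac1{nm}\quad\text{for all }\lambda\in Q(a,r),\qquad\sum_in_i\le3nk.\tag{3}$$
As the boxes shrink, the logarithm of the number of choices grows like $m$, while the weight of each record falls like $1/m$. The two effects cancel, so every refinement can be paid for with $3nk$ records.

### C. DP Guarantees of the DP-MDL Algorithm

Part (ii) of the next lemma is the fixed-weight bound of [12], [13]. Part (iii) refines the usual stability argument for saddle points [10] by keeping track of the weight of each record.

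**Lemma 5.** Let $Q\subseteq\Delta_k$ be convex and compact, with $\lambda_i\le\omega n_i$ for all $\lambda\in Q$ and all $i$. Then

(i) $\hat V(Q)$ has sensitivity at most $\omega$;

(ii) for fixed $\lambda\in Q$, $\hat w_\lambda$ has sensitivity at most $2\omega/\mu$;

(iii) if all $n_i\ge n$, the maximizer of $\hat G(\lambda)-\frac\nu2\|\lambda-a\|^2$ over $Q$ has sensitivity at most $1/(n\nu)+2\omega/\sqrt{\mu\nu}$.

**Theorem 6.** Under Assumption 4, Algorithm 1 is $(\epsilon,\delta)$-DP, even if all its boxes, iterates and sample sizes are published.

### D. Theoretical Utility Analysis

**Theorem 7 (Main result).** Under Assumption 4, Algorithm 1 is $\alpha$-accurate and has budget
$$\tilde O\Big(\frac k{\alpha^2}+\frac{(k+\sqrt d)\sqrt{\log(1/\delta)}}{\alpha\epsilon}\Big)\ \text{ if }\delta>0,\qquad\tilde O\Big(\frac k{\alpha^2}+\frac{k+d}{\alpha\epsilon}\Big)\ \text{ if }\delta=0.$$

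**Theorem 8 (Lower bound).** Let $\delta\le\epsilon/\sqrt d$. There is a loss satisfying Assumption 4 for which every $\alpha$-accurate $(\epsilon,\delta)$-DP learner has budget
$$K=\Omega\Big(\frac k{\alpha^2}+\frac{k+d_\delta}{\alpha\epsilon}\Big).$$

**Corollary 9 (Minimax excess risk).** Let $\delta\le\epsilon/\sqrt d$. Up to logarithmic factors, the optimal excess worst-group risk with budget $K$ is
$$\min\Big\{1,\ \sqrt{\frac kK}+\frac{k}{K\epsilon}+\frac{d_\delta}{K\epsilon}\Big\}.$$

The first term is the non-private rate. The second is the cost of privately finding which groups matter. The third is the cost of privately learning from a single distribution, and it does not grow with $k$.

Algorithm 1 samples in only $T(J+1)=O(\log^2(k/\alpha))$ batches. For $\delta>0$, it runs in time polynomial in $k,d,1/\alpha$ and $\kappa$, given loss values, subgradients and projections onto $\mathcal W$. Indeed, steps 2(c) and 3 are strongly convex–concave and strongly convex problems. Deterministic subgradient methods solve them to within the stated sensitivities in polynomial time. This at most triples the sensitivities and changes only constants.

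## IV. Differentially Private MDL for Finite Classes

Let $\mathcal H$ contain $N\ge2$ hypotheses, with an arbitrary loss in $[0,1]$. As in [4], [6], the learner outputs a distribution $p$ on $\mathcal H$, whose risk is $L_i(p)=\sum_hp(h)L_i(h)$. The benchmark is $R^*=\min_{h\in\mathcal H}R(h)$.

**Theorem 10.** In the worst case over losses, the smallest budget of an $\alpha$-accurate $\epsilon$-DP learner is
$$\tilde\Theta\Big(\frac{k+\log N}{\alpha^2}+\frac{k+\min\{k,1/\alpha\}\log N}{\alpha\epsilon}\Big).$$

The upper bound uses Algorithm 2, which receives a guess $b$ for $R^*$. Its parameters are $\tau=\alpha/60$, $\beta=\tau^2$,
$$W=\Big\lceil\frac{\log_2(2k)}\tau\Big\rceil,\qquad\Lambda=\lceil25\tau W\rceil+2,\qquad U=\min\{W,k\Lambda\},$$
$$n=\Big\lceil C_0\Big(W^2+\frac W\epsilon\Big)\log\frac{k\Lambda W}\beta\Big\rceil,\qquad M=\Big\lceil C_0\Big(\frac{\log(N/\beta)+k\log\Lambda}{\tau^2}+\frac{U\log(NU/\beta)}{\tau\epsilon}\Big)\Big\rceil .$$

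---

**Algorithm 2: DP-MDL for a finite class, given $b$**

Each group $i$ has a counter $c_i=0$ and an initially empty pool of records. It also has an AboveThreshold instance with threshold $c_i+1$, running on a separate batch of $n$ records. For $t=1,\dots,W$:

1. If $t>1$ and no counter changed in the previous iteration, set $h_t=h_{t-1}$ and go to step 3.
2. Set $\lambda_i=2^{c_i}/\sum_j2^{c_j}$. Compute $\hat L_i$ from the first $n+\lceil M\lambda_i\rceil$ records of pool $i$, enlarging the pool if necessary. Select $h_t$ by the exponential mechanism with privacy parameter $\epsilon/U$, sensitivity $1/M$ and score $-q_\lambda(h)$, where
$$q_\lambda(h)=\sum_i\lambda_i\big(\hat L_i(h)-b-\tau\big)_+ .$$
3. For each $i$, submit $\sum_{s\le t}(\tilde L_i(h_s)-b-\tau)_+$ to its AboveThreshold instance, with sensitivity $W/n$. Here $\tilde L_i$ is the empirical risk on the instance's batch. On "yes", increase $c_i$ by one. If now $c_i=\Lambda$, stop and return $h_t$. Otherwise, start a new instance with threshold $c_i+1$ on a fresh batch.

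Return the uniform distribution on $h_1,\dots,h_W$.

---

The positive parts keep the counters at most $\Lambda=O(\log k)$. This limits the number of private selections to $U=\tilde O(\min\{k,1/\alpha\})$, and it also limits the total size of the pools.

## V. Discussion

For convex losses, private MDL costs essentially one private learning problem plus a dimension-free number of records per group. Convexity allows a good weight vector to be turned into a good model with one release per localization round. For general classes, the learner may have to release many hypotheses, and Theorem 10 shows that it must pay for each.

Several questions remain. We have not optimized the logarithmic factors. The pure DP version of Algorithm 1 takes time exponential in $k$. The lower bound in Theorem 10 concerns pure DP and mixtures of hypotheses. It does not cover approximate DP, or classifiers that combine hypotheses in other ways, such as by majority vote.

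# Supplementary Materials

## VI. Proofs of Lemma 5 and Theorem 6

*Proof of Lemma 5.* Replacing a record of group $i$ adds $\lambda_i\varphi(w)/n_i$ to $\hat\Phi$, where $\varphi$ is 2-Lipschitz and $|\varphi|\le1$ on $\mathcal W$. This proves (i).

For (iii), let $\Psi=\hat\Phi-\frac\nu2\|\lambda-a\|^2$, and let $\Psi'$ be the same function on the neighboring data. Let $(w,\lambda)$ and $(w',\lambda')$ be their saddle points on $\mathcal W\times Q$, so that $\lambda$ and $\lambda'$ are the maximizers in question. Put $A^2=\mu\|w-w'\|^2+\nu\|\lambda-\lambda'\|^2$. Strong convexity and strong concavity give
$$\Psi(w',\lambda)-\Psi(w,\lambda')\ge A^2/2,\qquad\Psi'(w,\lambda')-\Psi'(w',\lambda)\ge A^2/2 .$$
Adding these inequalities,
$$A^2\le\frac{\lambda_i'\varphi(w)-\lambda_i\varphi(w')}{n_i}\le\frac{\|\lambda-\lambda'\|}{n_i}+2\omega\|w-w'\|.\tag{4}$$
Hence $A\le1/(n\sqrt\nu)+2\omega/\sqrt\mu$, and (iii) follows from $\|\lambda-\lambda'\|\le A/\sqrt\nu$. Eqn. (4) with $Q=\{\lambda\}$ gives (ii). ∎

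*Proof of Theorem 6.* In step 2, Eqn. (3) allows $\omega=1/(nm)$ for the current box and all its children. Lemma 5(i) therefore justifies step 2(b). Since $\mu\ge\tau$ and $mr\le1$, Lemma 5(iii) bounds the sensitivity in step 2(c) by
$$\frac{mr^2}{n\tau}+\frac{2r}{n\tau\sqrt m}\le\frac{3r}{n\tau}.$$
Lemma 5(ii) with $\omega=1/M$ justifies step 4. Thus each batch is used in one $(\epsilon,\delta)$-DP release, and its position on the tapes is determined by earlier releases.

Given neighboring tapes, couple the two runs identically until they are about to read the batch containing the changed record. Conditionally on this common history, the next release is $(\epsilon,\delta)$-DP. Everything after it depends only on released values and unchanged records, so it is post-processing. Averaging over the history proves the theorem. ∎

## VII. Proof of Theorem 7

We first establish Lemmas 11 to 13. They are stated conditionally on all earlier releases, so the center, the box and the sample sizes are fixed.

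**Lemma 11 (Fixed weights).** Fix $\lambda$, and suppose $\sum_{i:\lambda_i>0}\lambda_i^2/n_i\le1/n'$. There is a random vector $\zeta$ with
$$\mathbb E\|\zeta\|^2\le1/n',\qquad P\big(\|\zeta\|>(1+\sqrt{2x})/\sqrt{n'}\big)\le e^{-x}\quad(x>0),$$
such that $\hat G(\lambda)\ge\hat\Phi(w_\lambda,\lambda)-\|\zeta\|$ and $\|\hat w_\lambda-w_\lambda\|\le\|\zeta\|/\mu$.

*Proof.* By optimality of $w_\lambda$, there are $\bar g_i\in\partial L_i(w_\lambda)$ with
$$\Big\langle\sum_i\lambda_i\bar g_i+\mu(w_\lambda-\bar w),\ w-w_\lambda\Big\rangle\ge0\quad\text{for all }w\in\mathcal W.$$
Every subgradient of an expectation of convex 1-Lipschitz functions is the mean of a measurable selection of their subgradients [21]. So $\bar g_i=\mathbb Eg_i(z)$, where $g_i(z)\in\partial\ell(w_\lambda;z)$ and $\|g_i(z)\|\le1$.

Let $\hat g_i$ be the empirical mean of $g_i$, and set $\zeta=\sum_i\lambda_i(\hat g_i-\bar g_i)$. Independence gives the moment bound, and McDiarmid's inequality gives the tail bound. By convexity,
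$$\hat\Phi(w,\lambda)\ge\hat\Phi(w_\lambda,\lambda)+\langle\zeta,w-w_\lambda\rangle+\tfrac\mu2\|w-w_\lambda\|^2 .$$
The first claim follows from A1. For the second, take $w=\hat w_\lambda$ and add $\hat\Phi(w_\lambda,\lambda)\ge\hat\Phi(\hat w_\lambda,\lambda)+\frac\mu2\|\hat w_\lambda-w_\lambda\|^2$. ∎

**Lemma 12 (Values of boxes).** Let $Q$ be the current box in step 2. With probability at least $1-\tau$,
$$\hat V(Q)\ge V(Q)-2\tau,\qquad\hat V(Q')\le V(Q')+2\tau\quad\text{for every child }Q'.$$

*Proof.* Let $\lambda$ maximize $G$ on $Q$. Since all $n_i\ge n$, Lemma 11 applies with $n'=n$. Together with Hoeffding's inequality, it gives $\|\zeta\|\le\tau$ and $\hat\Phi(w_\lambda,\lambda)\ge G(\lambda)-\tau$ with probability at least $1-\tau/2$. This proves the first inequality.

Now fix a child $Q'$. By the minimax theorem, there is a point $w'$, independent of the batch, with $\max_{\lambda\in Q'}\Phi(w',\lambda)=V(Q')$. Put $\xi_i=\hat L_i(w')-L_i(w')$. By Eqn. (3),
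$$\hat V(Q')-V(Q')\le\max_{\lambda\in Q'}\sum_i\lambda_i\xi_i\le\tau+\frac1{nm}\sum_in_i(\xi_i-\tau)_+ .$$
Hoeffding's lemma and $e^{x_+}\le1+e^x$ give
$$\mathbb E\exp\big(4\tau n_i(\xi_i-\tau)_+\big)\le1+e^{-2n_i\tau^2}\le1+1/k .$$
The $\xi_i$ are independent, so Markov's inequality yields
$$P\big(\hat V(Q')>V(Q')+2\tau\big)\le\exp(1-4nm\tau^2).$$
By Eqn. (2) and the choice of $n$, these probabilities sum to at most $\tau/2$ over all children. ∎

**Lemma 13 (Released weights).** The vector $\lambda$ in step 3 satisfies $\mathbb E[V(\Delta_k)-G(\lambda)]\le3\gamma$.

*Proof.* We first show that in each refinement, the selected child satisfies $\hat V(Q')\ge\hat V(Q)-\tau$ with probability at least $1-\tau$.

If $\delta=0$, the best child has score $\hat V(Q)$, because the children cover $Q$. With probability at least $1-\tau$, the exponential mechanism loses at most
$$\frac{2\,(4m\log(k+1)+\log(1/\tau))}{nm\epsilon}\le\tau .$$

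If $\delta>0$, note that $\|\lambda-a\|^2\le\min\{kr^2,r\}=mr^2$ on $Q$. Therefore $\hat G(\hat\lambda)\ge\hat V(Q)-\tau/2$. With probability at least $1-\tau$, every noise coordinate has magnitude at most
$$\frac{3\kappa r}{n\tau}\sqrt{2\log(2k/\tau)}\le\frac r8 .$$
On this event, $v_i=0,1,2$ implies that $\hat\lambda_i-a_i$ lies in $[0,r/2]$, $[r/4,3r/4]$, $[r/2,r]$, respectively. The selected child thus contains $\hat\lambda$, which proves the claim.

Combining this with Lemma 12, each refinement lowers $V$ by at most $5\tau$, except with probability $2\tau$. All $J$ refinements lower it by at most $\gamma$, except with probability $2J\tau\le\gamma$. The final box has $\ell_1$ diameter at most $k2^{-J}\le\gamma$, and $G$ is 1-Lipschitz in $\ell_1$. So the gap is at most $2\gamma$ outside the failure event. It is always at most 1. ∎

*Proof of Theorem 7.* Let $w_0^*$ minimize $R$ on $\mathcal W$. For $t\ge1$, let $w_t^*$ minimize $R(w)+\frac\mu2\|w-w_{t-1}\|^2$ on $\mathcal W$, where $\mu=2^t\gamma$. By the minimax theorem, this minimum equals $V(\Delta_k)$. Strong convexity gives
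$$V(\Delta_k)\ge\Phi(w_t^*,\lambda)\ge G(\lambda)+\tfrac\mu2\|w_t^*-w_\lambda\|^2 .$$
By Lemma 13, $\mathbb E\|w_t^*-w_\lambda\|^2\le6\gamma/\mu=6\cdot2^{-t}$.

Lemma 11 with $n'=M$ gives $\mathbb E\|\hat w_\lambda-w_\lambda\|^2\le\gamma^2/\mu^2$. The noise in step 4 is independent and centered, and its second moment is at most $8(\kappa d_\delta)^2/(\mu M)^2\le\gamma^2/\mu^2$. Projection does not increase the distance to $w_\lambda$. Hence $\mathbb E\|w_t-w_\lambda\|^2\le2\cdot4^{-t}\le2^{-t}$, and
$$\mathbb E\|w_t-w_t^*\|^2\le14\cdot2^{-t}.\tag{5}$$
By A1, Eqn. (5) also holds for $t=0$.

The definition of $w_t^*$ implies
$$R(w_t^*)-R(w_{t-1}^*)\le2^{t-1}\gamma\,\|w_{t-1}^*-w_{t-1}\|^2,$$
and the right side has expectation at most $14\gamma$. Summing over $t$ and using that $R$ is 1-Lipschitz,
$$\mathbb ER(w_T)-R^*\le14\gamma T+4\cdot2^{-T/2}\le\alpha .$$
By Eqn. (3), the budget is at most $T(3Jnk+M+k)$, which has the stated order. ∎

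## VIII. Proof of Theorem 8

The first lemma adapts group privacy to learners whose sample sizes depend on the data.

**Lemma 14 (Change of tapes).** Let $\mathcal A$ be $(\epsilon,\delta)$-DP. Fix tapes $Z,Z'$ and limits $n_1,\dots,n_k$. Suppose that $Z$ and $Z'$ differ in at most $u$ positions within these limits. Then for every event $E$,
$$P(\mathcal A(Z')\in E)\ge e^{-\epsilon u}\,P\big(\mathcal A(Z)\in E\text{ and the run respects all limits}\big)-u\delta .$$

*Proof.* Let $Z''$ equal $Z$ within the limits and $Z'$ beyond them. A run on $Z$ that respects the limits is also a run on $Z''$. So the probability on the right is at most $P(\mathcal A(Z'')\in E)$. Applying Definition 2 at most $u$ times bounds this by $e^{\epsilon u}(P(\mathcal A(Z')\in E)+u\delta)$. ∎

For random tapes, we apply Lemma 14 conditionally and then average.

**Lemma 15 (Cost of the groups).** Let $\delta\le\epsilon$. In both the convex and the finite setting, there is a loss for which every $\alpha$-accurate $(\epsilon,\delta)$-DP learner has $K=\Omega(k/\alpha^2+k/(\alpha\epsilon))$.

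*Proof.* A record is a pair of independent bits $(z_0,z_1)$, and the loss is $(1-x)z_0+xz_1$ for $x\in[0,1]$. In the convex setting, $\mathcal W$ is the ball of radius $1/2$ about the origin, and $x$ is the first coordinate plus $1/2$. In the finite setting, one hypothesis has loss $z_1$, the others have loss $z_0$, and $x$ is the mass of the first.

In the base instance, all bits are fair, except that $z_1$ has mean $1/2+20\alpha$ in group 1. Accuracy gives $\mathbb Ex\le1/20$, so $P(x\le1/2)\ge0.9$.

In the alternative, we also raise the mean of $z_0$ by $\Gamma=420\alpha\le1/4$ in a uniformly random group $i\ge2$. The choice $x=1$ still has worst-group risk $1/2+20\alpha$. Accuracy now gives $\Gamma\,\mathbb E(1-x)\le21\alpha$, so $P(x\le1/2)\le0.1$.

In the base instance, the expected number of reads from tape $i$ is at most $K/(k-1)$. By the chain rule, the KL divergence between the two experiments is at most $4\Gamma^2K/(k-1)$. Pinsker's inequality gives $K=\Omega(k/\alpha^2)$.

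Next, couple the instances so that each record of tape $i$ differs with probability $\Gamma$. Take $n_i=\lfloor10K/(k-1)\rfloor$, all other limits equal to $K$, and $u=\lfloor10\Gamma n_i\rfloor$. By Markov's inequality, each of $n_i$ and $u$ is exceeded with probability at most $0.1$. Lemma 14 gives
$$0.1\ge0.7e^{-\epsilon u}-\epsilon u .$$
Thus $\epsilon u>1/4$, and $K=\Omega(k/(\alpha\epsilon))$. ∎

*Proof of Theorem 8.* By Lemma 15, only the dimension term remains. It is the known bound for one distribution, and we include the standard arguments. The constructions can be combined into one loss by taking the disjoint union of their record spaces.

Give groups $2,\dots,k$ zero loss. For group 1, use $\ell(w;z)=1/2-\langle w,z\rangle/\sqrt d$ on the ball of radius $1/2$, with $z\in\{\pm1\}^d\cup\{0\}$. The output is then a private function of the first $K$ records of tape 1.

*Case $\delta=0$.* Let $\theta$ be uniform on $\{\pm1\}^d$. Each record equals $\theta$ with probability $4\alpha$ and is zero otherwise. Accuracy requires $\mathbb E\langle w,\theta\rangle\ge\sqrt d/4$.

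Compare with the all-zero tape. Group privacy and convexity of the KL divergence give $I(\theta;w)\le4\alpha\epsilon K$. For fixed $w$, the variable $\langle w,\theta\rangle$ is sub-Gaussian with variance proxy $1/4$. The Donsker–Varadhan inequality then gives $\mathbb E\langle w,\theta\rangle\le\sqrt{I(\theta;w)/2}$. Hence $K\ge d/(32\alpha\epsilon)$.

*Case $\delta>0$.* Let $\theta$ be uniform on $[-1,1]^d$. With probability $8\alpha$, a record is *active* and consists of independent signs with mean $\theta$. Otherwise it is zero. Since $\mathbb E\|\theta\|\ge\sqrt d/2$, accuracy requires $\mathbb E\langle w,\theta\rangle\ge\sqrt d/8$.

Condition on the set $A$ of active positions. The posterior mean of $\theta$ is $\sum_{j\in A}z_j/(|A|+2)$, so
$$2\,\mathbb E\langle w,\theta\rangle=\sum_{j\in A}\mathbb E\langle w,z_j-\theta\rangle .$$
Let $Y=\langle w,z_j-\theta\rangle$. Define $Y'$ in the same way, but with $w$ computed after replacing record $j$ by zero. Then $|Y|,|Y'|\le\sqrt d$, $\mathbb EY'=0$ and $\mathbb E|Y'|\le1/2$. Applying Definition 2 to both tails and integrating,
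$$\mathbb EY\le(e^\epsilon-1)\,\mathbb E|Y'|+2\delta\sqrt d\le3\epsilon .$$
Averaging over $A$ gives $\sqrt d/4\le24\alpha\epsilon K$. ∎

Corollary 9 follows by solving Theorems 7 and 8 for $\alpha$.

## IX. Proof of Theorem 10

### A. Upper Bound

*Privacy.* Algorithm 2 makes at most $W$ selections. It also makes at most $1+k(\Lambda-1)$, since each selection after the first follows a counter increase. So it makes at most $U$.

When a record is read, earlier releases determine whether it enters a pool or a batch. A pool record has weight at most $1/M$ in every score, and it is used in at most $U$ mechanisms with parameter $\epsilon/U$. A batch record is used in one AboveThreshold instance, for which the rest of the algorithm acts as the analyst. Conditioning on the history as in the proof of Theorem 6 shows that the algorithm is $\epsilon$-DP.

*Budget.* The batches contain at most $k\Lambda n$ records. For the pools, let $u_{t,i}$ be the value of $2^{c_i}$ at the start of iteration $t$, and let $Y_t=\sum_iu_{t,i}$. Both are nondecreasing in $t$, so
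$$\sum_i\max_t\frac{u_{t,i}}{Y_t}\le\sum_i\Big(\frac{u_{1,i}}{Y_1}+\sum_{t\ge2}\frac{u_{t,i}-u_{t-1,i}}{Y_t}\Big)\le1+\log\frac{\max_tY_t}{Y_1}\le1+\Lambda .$$
The pools therefore contain at most $k(n+1)+(1+\Lambda)M$ records. The total has the order stated in the theorem.

*Accuracy when $b\ge R^*$.* We may regard all pools and batches as independent samples drawn in advance. Put
$$v_i(h)=(L_i(h)-b-\tau)_+,\qquad C_i=\sum_{s\le t}v_i(h_s),$$
where $t$ is the number of hypotheses chosen so far. Each of the following events fails with probability at most $\beta$.

- E1. A fixed optimal hypothesis $h^*$ has $q_\lambda(h^*)=0$ for all $\lambda$. By Hoeffding's maximal inequality, the probability that its empirical risk exceeds $L_i(h^*)+\tau$ on some prefix of pool $i$ of length at least $n$ is at most $e^{-2n\tau^2}$.
- E2. For all $h$ and all $\Lambda^k$ counter vectors, $q_\lambda(h)\ge\sum_i\lambda_iv_i(h)-\tau$. For fixed $h$ and $\lambda$, Jensen's inequality gives $\mathbb Eq_\lambda(h)\ge\sum_i\lambda_iv_i(h)$. The squared record weights sum to at most $1/M$, so McDiarmid's inequality bounds the failure probability by $e^{-2M\tau^2}$. A union bound applies.
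- E3. Every selection has $q_\lambda(h_t)\le\min_hq_\lambda(h)+\tau$. This follows from the choice of $M$.
- E4. Every statistic submitted in step 3 is within $1/2$ of $C_i$. Until an instance stops, the hypotheses it sees are those of the run in which it always answers "no". These are at most $W$ hypotheses, independent of its batch. By Hoeffding's inequality and a union bound over the $k\Lambda$ instances, all their risks are estimated within $1/(2W)$.
- E5. Every AboveThreshold instance errs only within $1/2$ of its threshold. This follows from the choice of $n$.

Assume E1 to E5. Events E1 to E3 give $\sum_i\lambda_iv_i(h_t)\le2\tau$ in every iteration, since a new hypothesis is selected whenever the counters change.

By E4 and E5, a "yes" implies $C_i\ge c_i$ before the counter is increased, and a "no" implies $C_i\le c_i+2$. Since $C_i$ grows by at most one per iteration, induction gives $-1\le C_i-c_i\le2$ between iterations. Consequently, $2^{C_i}/\sum_j2^{C_j}\le8\lambda_i$.

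Using $2^x\le1+x$ on $[0,1]$, the potential $\sum_i2^{C_i}$ grows by a factor of at most $1+16\tau$ per iteration. Therefore
$$C_i\le\log_2k+24\tau W\le25\tau W$$
throughout. No counter reaches $\Lambda$, and the output satisfies $R(p)\le b+\tau+\max_iC_i/W\le b+26\tau$.

*Removing the guess.* Perform $\lceil\log_2(1/\tau)\rceil$ steps of bisection for $b$ on $[0,1]$, using fresh records each time. After each run, estimate $R(p)$ from $n$ new records per group, adding Laplace noise of scale $1/(n\epsilon)$. The error is at most $\tau$, except with probability $2\beta$. Accept $b$ if the estimate is at most $b+27\tau$. An accepted guess becomes the upper endpoint, and a rejected guess becomes the lower endpoint.

Outside the failure events, every $b\ge R^*$ is accepted, and every accepted run has $R(p)\le b+28\tau$. Return the output of the last accepted run, or any $p$ if there is none. It has $R(p)\le R^*+29\tau$. The total failure probability is at most $7\beta\lceil\log_2(1/\tau)\rceil\le7\tau$, so the expected excess risk is at most $36\tau\le\alpha$. Privacy is preserved because the runs and tests use disjoint records. ∎

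### B. Lower Bound

Lemma 15 gives the terms $k/\alpha^2$ and $k/(\alpha\epsilon)$. The term $\log N/\alpha^2$ holds without privacy. A class of $N$ hypotheses can have VC dimension $\lfloor\log_2N\rfloor$, and expected excess error $\alpha$ at VC dimension $v\ge2$ requires $\Omega(v/\alpha^2)$ examples [22].

For the last term, let $S=\lfloor\log_2(1/\alpha)\rfloor$ and $B=2S+2$. We may assume
$$\log N\ge128B^3\log(2k),\tag{6}$$
since otherwise Lemma 15 already gives the claim up to logarithmic factors.

*The instance.* Put $\theta=N^{-1/B}$. Independently give each hypothesis a depth $D(h)\in\{0,\dots,S+1\}$ with $P(D(h)\ge s)=\theta^s$. Also give it independent uniform labels $g_1(h),\dots,g_S(h)\in[k]$.

Let $\sigma_0=8\alpha$, and let $\sigma_s=2^{-s-1}$ for $s\ge1$. A record is a vector of losses indexed by $h$. A record of group $i$ equals

- $\mathbf 1\{D(h)=0\}$ with probability $\sigma_0$ (level 0);
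- $\mathbf 1\{D(h)\le s,\ g_s(h)=i\}$ with probability $\sigma_s$, for $s=1,\dots,S$ (level $s$);
- the zero vector otherwise.

*What an accurate learner must do.* A hypothesis of depth $S+1$ has zero loss, and one exists with probability at least $1-e^{-\sqrt N}$. By Markov's inequality, $R(p)\le4\alpha$ with probability at least $1/2$.

On this event, depth 0 has total mass at most $1/2$. Moreover, each hypothesis of depth $s\ge1$ has mass at most $\eta_s=4\alpha/\sigma_s$. For $s\le S$, this follows from its loss on group $g_s(h)$. For $s=S+1$, it holds because $\eta_s\ge1$. Hence there is a fixed $s\in\{1,\dots,S+1\}$ for which the event
$$E=\Big\{\sum_{h:\,D(h)=s}\min\{p(h),\eta_s\}\ge\frac1B\Big\}$$
has probability at least $1/B$.

*Tapes on which $E$ is unlikely.* Only the records of level $s-1$ distinguish depth $s$ from depth $s-1$. We alter these records to obtain tapes $Z'$.

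- If $s=1$, replace all level-0 records by zero.
- If $s\ge2$, choose one group $i$ uniformly and independently. On tape $i$ only, add $\mathbf 1\{D(h)\ge s\}$ to every record of level $s-1$. The level-$(s-1)$ record of each group $j$ is now $\mathbf 1\{g'(h)=j\}$, where $g'(h)=g_{s-1}(h)$ if $D(h)\le s-1$, and $g'(h)=i$ otherwise.

Condition on the levels of all records, on the labels $g_j$ for $j\ne s-1$, and on the depths with the values $s-1$ and $s$ merged. If $s\ge2$, condition also on $i$ and $g'$. This determines $Z'$. The events $\{D(h)=s\}$ remain independent across $h$. By Bayes' rule, each has conditional probability at most
$$\frac{\theta^s}{\theta^{s-1}(1-\theta)/k}\le2k\theta .$$

Given also the output on $Z'$, the sum defining $E$ has independent terms in $[0,\eta_s]$ and mean at most $2k\theta$. Eqn. (6) implies $2ekB\theta\le\sqrt\theta$. The Chernoff bound therefore gives
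$$P(\mathcal A(Z')\in E)\le(2ekB\theta)^{1/(B\eta_s)}\le e^{-X},\qquad X=\frac{\sigma_s\log N}{8\alpha B^2}.\tag{7}$$
Since $\sigma_s\ge\alpha/4$, Eqn. (6) also gives $X\ge4\log(2B)$.

*Case $s\ge2$.* Take $n_i=\lfloor4BK/k\rfloor$, all other limits equal to $K$, and $u=\lfloor4B\sigma_{s-1}n_i\rfloor$. The group $i$ is independent of the run on the original tapes, so that run exceeds $n_i$ with probability at most $1/(4B)$. The number of altered records within the limits exceeds $u$ with probability at most $1/(4B)$.

Lemma 14 and Eqn. (7) give $e^{-X}\ge e^{-\epsilon u}/(2B)$, so $\epsilon u\ge X/2$. Since $u\le32B^2\sigma_sK/k$,
$$K\ge\frac{k\log N}{512B^4\alpha\epsilon}.$$

*Case $s=1$.* Round the number of reads from each tape up to a multiple of $K/k$. The rounded values sum to at most $2K$, so there are at most $\binom{3k}{k}\le8^k$ possible vectors. For one fixed vector of limits, the original run respects the limits and satisfies $E$ with probability at least $8^{-k}/B$.

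These limits contain at most $2K$ records. The number of level-0 records among them exceeds $u$ with probability at most $e^{4K\sigma_0-u}$. Choose
$$u=\lceil32\alpha K+k\log8+\log(2B)\rceil,$$
so that this probability is at most $8^{-k}/(2B)$. Lemma 14 and Eqn. (7) give $e^{-X}\ge e^{-\epsilon u}8^{-k}/(2B)$. Hence
$$32\alpha\epsilon K+5k\ge\frac X2=\frac{\log N}{64\alpha B^2}.$$
Lemma 15 gives $k=O(\alpha\epsilon K)$, because its records are also 0–1 loss vectors. Thus $K=\Omega(\log N/(B^2\alpha^2\epsilon))$.

In both cases, $K=\tilde\Omega(\min\{k,1/\alpha\}\log N/(\alpha\epsilon))$. ∎
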